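\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\sym}[1]{\mathcal S^{#1}}
\newcommand{\K}{\mathcal K}
\newcommand{\N}{\mathcal N}
\newcommand{\V}{\mathcal V}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\sign}{\operatorname{sign}}

\title{\Large The constraint matrices that guarantee strict complementarity\\ in semidefinite programming}
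\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By the Goldman--Tucker theorem, every solvable linear program has a strictly complementary pair of optimal solutions. A strictly feasible primal-dual pair of semidefinite programs (SDPs) has one for almost all right hand sides and objectives. We determine the constraint matrices for which ``almost all'' can be replaced by ``all.''

The answer is a normal form with very few cases. After a congruence, the SDP must split into a least squares problem and at most one other problem, which is solved by an eigenvalue, singular value, or Takagi decomposition. Every other choice of constraint matrices admits a strictly feasible instance in which the maximum primal and dual ranks add up to exactly $n-1$. On the central path of that instance, both forward errors are at least of the order of the square root of the backward error.

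We also give the classification without strict feasibility, decide when the failing instances form a hypersurface, and specialize the result to positive semidefinite matrix completion.
\end{abstract}

\section{Introduction}

Let $A_1,\dots,A_m$ and $C$ be real symmetric matrices of order $n$, with the $A_i$ linearly independent, and let $b\in\R^m$. We study the semidefinite programs
\begin{align}
&\inf\ \{\,\la C,X\ra : \la A_i,X\ra=b_i\ (i=1,\dots,m),\ X\succeq0\,\}, \tag{P}\label{p}\\
&\sup\ \{\,b^\top y : Z=C-\textstyle\sum_i y_iA_i\succeq0\,\}. \tag{D}\label{d}
\end{align}
Here $X\succeq 0$ means that $X$ is positive semidefinite (psd), and $\la\cdot,\cdot\ra$ is the trace inner product. Feasible matrices $X$ and $Z$ are \emph{complementary} if $XZ=0$, and then both are optimal. They are \emph{strictly complementary} if, in addition, $\rank X+\rank Z=n$.

A solvable linear program always has a strictly complementary pair \cite{GT}. An SDP need not have one, and the difference is felt in computations. Strict complementarity gives fast convergence of the central path and of interior point methods \cite{LSZ}. Without it, the distance to the optimal set (the forward error) can be far larger than the violation of the optimality conditions (the backward error) \cite{Sturm}.

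Pataki \cite{Pataki26} recently found a normal form for the SDPs that lack strict complementarity, and used it to generate all of them. His generator puts its effort into designing the $A_i$, and chooses $b$ and $C$ only in the last step. In applications it is common that the model dictates the $A_i$, while $b$ and $C$ change from one run to the next. So it is natural to ask which constraint matrices the generator can \emph{never} produce, even after a reformulation.

We therefore fix the $A_i$ and set
\[
L:=\lin\{A_1,\dots,A_m\},\qquad M:=L^\perp .
\]
We call $(b,C)$ an \emph{instance}. It is a \emph{Slater instance} if \eqref{p} and \eqref{d} both have positive definite feasible matrices. Every Slater instance has a complementary pair.

\begin{Definition}
The space $L$ is a \emph{Goldman--Tucker space}, or GT space, if every Slater instance has a strictly complementary pair.
\end{Definition}

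\begin{Example}\label{ex}
Let $n=3$. With the single constraint $\la I,X\ra=1$, problem \eqref{p} computes the smallest eigenvalue of $C$. A multiple of the projection onto the corresponding eigenspace is strictly complementary to $C-\lambda_{\min}(C)I$, whatever $C$ is.

Now split this constraint in two, and consider
\begin{equation}\label{eq-trs}
\inf\ \{\,x_{11}-2x_{13}+x_{33} : x_{11}+x_{22}=1,\ x_{33}=1,\ X\succeq0\,\}.
\end{equation}
This is a Slater instance, with $C=cc^\top$ for $c=(1,0,-1)^\top$. Let $w=(1,0,1)^\top$. The matrices $ww^\top$ and $cc^\top$ are complementary. Any optimal $X$ has $Xc=0$, so $x_{11}=x_{33}=1$ and $x_{22}=0$. Any optimal $Z=C-\Diag(y_1,y_1,y_2)$ has $Zw=0$, so $y=0$. Thus $e_2$ is in the kernel of both, and strict complementarity fails.

If we prescribe all three diagonal entries, we get the MaxCut SDP, which also has failing instances \cite{LP,dCST}. If we prescribe $x_{12}$ as well, then, as we will see, all failing instances disappear.
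\end{Example}

The example suggests three questions.
\begin{enumerate}[label=(Q\arabic*)]
\item\label{q1} What are the GT spaces?
\item\label{q2} If $L$ is not a GT space, how large is the set of failing instances, and what happens to the forward error?
\item\label{q3} What changes if we allow instances that are not Slater?
\end{enumerate}
Our main result answers \ref{q1}.

\medskip\noindent{\bf Informal Theorem \ref{thm-main}}\quad $L$ is a GT space exactly when, after a congruence, \eqref{p} splits into a least squares problem and at most one of the following, written in primal or dual form:
\begin{itemize}
\item an extreme eigenvalue problem;
\item computing the nuclear norm of a real rectangular matrix;
\item computing the nuclear norm of a complex symmetric matrix.
\end{itemize}

So the constraint matrices guarantee strict complementarity only when a classical matrix factorization solves the SDP. Theorem \ref{thm-size} and Corollary \ref{cor-path} address \ref{q2}, and Theorem \ref{thm-noslater} answers \ref{q3}.

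\paragraph{Organization of the paper}
Subsections \ref{sub-lit} and \ref{sub-not} cover earlier work and notation. Subsection \ref{sub-form} states Theorem \ref{thm-main} and proves that the listed spaces are GT. Section \ref{sec-gen} constructs failing instances for given $A_i$. Section \ref{sec-var} treats bounded feasible sets and instances that are not Slater. The main work is to show that the list is complete, which we do in Section \ref{sec-proof}.

\subsection{Related literature}\label{sub-lit}

Strict complementarity holds for almost all data \cite{AHO,PT,DJS}. These results bound the exceptional set, but they do not say for which $A_i$ it is empty.

The closest work is by de Carli Silva and Tun\c{c}el. In \cite{dCSTv} they fix the $A_i$ and $b$, and characterize strict complementarity for a broad class of objectives by facial exposedness of the polar of the feasible set. Whether this criterion holds must then be decided for each feasible set. For the MaxCut SDP with $n\ge3$, Laurent and Poljak \cite{LP} gave failing objectives, and \cite{dCST} shows that failure is typical on the boundary of the normal cone at a vertex. To our knowledge, the constraint matrices with no failing instance have not been classified.

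Uniform guarantees have been studied for strong duality. See \cite{STO} on constraint maps with no duality gap for any data, and \cite{Bad,JS} on attainment in the dual and closedness of linear images of the psd cone. Slater's condition removes those pathologies, but not the one we study.

Our certificate of failure, Lemma \ref{lem-trap}, is the simplest case of the normal form in \cite{Pataki26}: the gap has size one, and each side needs one reducing matrix. Its primal half goes back to the generator of Wei and Wolkowicz \cite{WW}. The closed form solutions in Subsection \ref{sub-form} are classical. What we add is a proof that, outside these cases, the certificate can always be found.

\subsection{Notation and preliminaries}\label{sub-not}

We write $\sym n$ for the real symmetric matrices of order $n$. We identify $A\in\sym n$ with the quadratic form $A(x)=x^\top Ax$, and a vector $\phi$ with the linear form $\phi^\top x$. Thus the product $\phi\psi$ is the matrix $\frac12(\phi\psi^\top+\psi\phi^\top)$. For subspaces $P,Q$ we let $P\cdot Q$ be the span of all $\phi\psi$ with $\phi\in P$ and $\psi\in Q$. A quadratic form vanishes on $P^\perp$ iff it lies in $P\cdot\R^n$. We use the same notation over $\CC$, with no conjugation in $\perp$. A subscript $\CC$ denotes complexification.

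For subspaces $K\subseteq\sym n$ and $U\subseteq\R^n$, we let $K|_U$ be the space of restrictions to $U$ of the forms in $K$, and
\[
K[U]:=\{A\in K:\range A\subseteq U\}.
\]
In particular $L[W^\perp]=\{A\in L:AW=0\}$. Let $\Pi_U$ be the orthogonal projection onto $U$. If $W\subseteq E$ and $H=E\cap W^\perp$, then $\Pi_{W^\perp}\Pi_E=\Pi_H$, so
\begin{equation}\label{eq-orth}
\la A|_H,Y|_H\ra=\la A,Y\ra=0\qquad\text{for all }A\in L[W^\perp],\ Y\in M[E].
\end{equation}

If $\bar X$ and $\bar Z$ are feasible, then the two feasible sets consist of the psd matrices in $\bar X+M$ and in $\bar Z+L$. Hence $L$ is GT iff $M$ is. As in \cite{Pataki26}, to \emph{rotate} by an invertible matrix $T$ is to replace $L$ by $T^\top LT$. A rotation maps $Z$ to $T^\top ZT$ and $X$ to $T^{-1}XT^{-\top}$, so it preserves the GT property.

We use the standard theorem of the alternative.
\begin{Proposition}\label{prop-alt}
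Let $X^*\succeq0$. Then $X^*+M$ contains a positive definite matrix iff no nonzero psd $A\in L$ satisfies $AX^*=0$. The same holds with $L$ and $M$ exchanged.
\end{Proposition}

A property holds for \emph{generic} subspaces, or generic nested pairs of subspaces, of given dimensions if it holds almost everywhere for the orthogonally invariant measure. Conditions such as $K[U]=0$ or $\dim K|_U\ge2$ say that some minor is nonzero. So if they hold for one $U$, they hold for generic $U$ of the same dimension.

\subsection{The normal form for Goldman--Tucker spaces}\label{sub-form}

\begin{Definition}
A subspace $\K\subseteq\sym t$ is a \emph{core} if $t=0$, or if $\K$ or $\K^\perp$ is one of
\begin{align}
&\lin\{D\},\quad\text{where $D$ is diagonal with diagonal entries }\pm1; \tag{E}\label{E}\\
&\left\{\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}:B\in\R^{p\times q}\right\},\quad p,q\ge1; \tag{S}\label{S}\\
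&\left\{\begin{pmatrix}S_1&S_2\\S_2&-S_1\end{pmatrix}:S_1,S_2\in\sym p\right\},\quad p\ge1. \tag{T}\label{T}
\end{align}
\end{Definition}
The labels stand for eigenvalue, singular value, and Takagi. The space \eqref{T} represents the complex symmetric matrices $S_1+iS_2$, and its orthogonal complement represents the Hermitian matrices.

\begin{Theorem}\label{thm-main}
The following are equivalent.
\begin{enumerate}[label=(\arabic*)]
\item\label{m1} $L$ is a GT space.
\item\label{m2} In no Slater instance do the maximum ranks of primal and dual optimal solutions add up to exactly $n-1$.
\item\label{m3} After a rotation,
\begin{equation}\label{nf}\tag{NF}
L=\left\{\begin{pmatrix}\times&\times&N\\ \times&K&0\\ N^\top&0&0\end{pmatrix}:K\in\K,\ N\in\N\right\}.
\end{equation}
Here the diagonal blocks have orders $n_1,n_2,n_3\ge0$, the $\times$ blocks are arbitrary subject to symmetry, $\K\subseteq\sym{n_2}$ is a core, and $\N$ is any subspace of $\R^{n_1\times n_3}$.
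\end{enumerate}
\end{Theorem}

If $L$ has the form \eqref{nf}, then
\begin{equation}\label{nfM}
M=\left\{\begin{pmatrix}0&0&N\\0&K&\times\\N^\top&\times&\times\end{pmatrix}:K\in\K^\perp,\ N\in\N^\perp\right\}.
\end{equation}
Reversing the order of the blocks shows that \ref{m3} is also symmetric in $L$ and $M$.

The implication \ref{m1} $\Rightarrow$ \ref{m2} is trivial, and Section \ref{sec-proof} proves \ref{m2} $\Rightarrow$ \ref{m3}. We prove the remaining implication now, since it explains the list.

\begin{proof}[Proof of \ref{m3} $\Rightarrow$ \ref{m1}]
Let $\bar X$ and $\bar Z$ be feasible and positive definite.

\emph{Step 1: splitting.} The substitutions $x_2\mapsto x_2+Gx_1$ and $x_3\mapsto x_3+G'x_2$ are rotations that preserve \eqref{nf}. The first replaces $\bar X_{21}$ by $\bar X_{21}-G\bar X_{11}$. The second replaces $\bar Z_{32}$ by $\bar Z_{32}+\bar Z_{33}G'$ and does not change $\bar X_{21}$. So we may assume $\bar X_{21}=0$ and $\bar Z_{32}=0$.

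Next set $\bar X_{32}$, $\bar Z_{21}$ and their transposes to zero. This preserves feasibility, definiteness, and $\la\bar X,\bar Z\ra$. Both matrices are now direct sums of an \emph{outer} part, in blocks 1 and 3, and an \emph{inner} part, in block 2. It suffices to find a strictly complementary pair for each part, since their direct sums are feasible by \eqref{nf} and \eqref{nfM}.

\emph{Step 2: the outer part.} For any $G\in\R^{n_1\times n_3}$ the psd matrices
\[
X=\begin{pmatrix}I\\G^\top\end{pmatrix}\bar X_{11}\begin{pmatrix}I&G\end{pmatrix},\qquad
Z=\begin{pmatrix}-G\\I\end{pmatrix}\bar Z_{33}\begin{pmatrix}-G^\top&I\end{pmatrix}
\]
have product zero and ranks $n_1$ and $n_3$. They are feasible iff
\[
\bar X_{11}G-\bar X_{13}\in\N^\perp,\qquad G\bar Z_{33}+\bar Z_{13}\in\N .
\]
These are the optimality conditions of a least squares problem, and they form a square linear system in $G$. A solution of the homogeneous system has $0=\la\bar X_{11}G,G\bar Z_{33}\ra=\|\bar X_{11}^{1/2}G\bar Z_{33}^{1/2}\|^2$, so it is zero. Hence the system is solvable.

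\emph{Step 3: the inner part.} We drop the block index. By symmetry we may assume that $\K$ itself is \eqref{E}, \eqref{S} or \eqref{T}.

In case \eqref{E}, rotate so that $\bar Z=I$. Let $D$ now denote a generator of the rotated space with $\la D,\bar X\ra\ge0$. If $\la D,\bar X\ra=0$, take $X=0$ and $Z=I$. Otherwise $\lambda_{\max}(D)>0$. Take $Z=I-D/\lambda_{\max}(D)$, and let $X$ be the feasible positive multiple of $\Pi_{\ker Z}$.

In cases \eqref{S} and \eqref{T} we have
\begin{equation}\label{eq-J}
\K=\{K:J^\top KJ=-K\},\qquad \K^\perp=\{K:J^\top KJ=K\},
\end{equation}
where $J=I_p\oplus(-I_q)$ and $J=\left(\begin{smallmatrix}0&-I\\I&0\end{smallmatrix}\right)$, respectively. We only use that $J$ is orthogonal and $J^2=\pm I$. The matrix $\frac12(\bar Z+J^\top\bar ZJ)$ is feasible, positive definite, and commutes with $J$. Rotating by its inverse square root preserves $\K$, so we may assume $\bar Z=I$. Let $B$ be the projection of $\bar X$ onto $\K$, and set
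\[
X=|B|+B,\qquad Z=I-\sign(B),
\]
where the functions act on eigenvalues and $\sign(0)=0$. Since $J^\top f(B)J=f(-B)$ for any function $f$, we have $|B|\in\K^\perp$ and $\sign(B)\in\K$. So $X$ and $Z$ are feasible. Both $\range X$ and $\ker Z$ equal the sum of the positive eigenspaces of $B$.
\end{proof}

In Example \ref{ex}, the first space is \eqref{E}, and the last is the orthogonal complement of \eqref{S} with $(p,q)=(2,1)$.

\section{Generating failing instances for given constraint matrices}\label{sec-gen}

\subsection{Traps}

\begin{Definition}
Let $W\subset E\subseteq\R^n$ be subspaces with $\dim E=\dim W+1$, and let $u$ be a unit vector in $E\cap W^\perp$. The pair $(W,E)$ is a \emph{trap} for $L$ if
\begin{enumerate}[label=(\roman*)]
\item neither $L[W^\perp]$ nor $M[E]$ contains a nonzero psd matrix; and
\item all forms in $L[W^\perp]$ and in $M[E]$ vanish at $u$.
\end{enumerate}
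\end{Definition}
The pair $(W,E)$ is a trap for $L$ iff $(E^\perp,W^\perp)$ is a trap for $M$. Also, a form in $L[W^\perp]$ vanishes at $u$ as soon as it vanishes at some vector of $E\setminus W$.

\begin{Lemma}\label{lem-trap}
Let $(W,E)$ be a trap, and let $X^*,Z^*$ be psd with ranges $W$ and $E^\perp$. Set $b_i=\la A_i,X^*\ra$ and $C=Z^*$. Then $(b,C)$ is a Slater instance, and $X^*,Z^*$ are maximum rank optimal solutions. Their ranks add up to $n-1$.
\end{Lemma}
\begin{proof}
The instance is Slater by (i) and Proposition \ref{prop-alt}, and $X^*,Z^*$ are complementary. By (ii), $uu^\top\in M[E]^\perp=L+\sym n[E]^\perp$. So there is $A'\in L$ with
\begin{equation}\label{eq-cert}
\la A',X\ra=u^\top Xu\quad\text{whenever }\range X\subseteq E .
\end{equation}
Any optimal $X$ has $XZ^*=0$, so its range is in $E$. Hence $u^\top Xu=\la A',X\ra=\la A',X^*\ra=0$, and $\range X\subseteq W$. By symmetry, any optimal $Z$ has range in $E^\perp$.
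\end{proof}

\begin{Example}
(Example \ref{ex} continued) For the constraints in \eqref{eq-trs}, take $W=\lin\{w\}$ and $u=e_2$. Then $L[W^\perp]=0$, and $M[E]$ is spanned by $wu^\top+uw^\top$. So $(W,E)$ is a trap, and Lemma \ref{lem-trap} gives back \eqref{eq-trs}.
\end{Example}

The central path of a Slater instance consists of the feasible pairs with $X(\mu)Z(\mu)=\mu I$, where $\mu>0$. Their backward error is the duality gap $n\mu$. For a single instance, it is known that the behavior of the path at $\mu=0$ depends on strict complementarity \cite{GS,LSZ}. Theorem \ref{thm-main} turns this into a statement about the $A_i$ alone.

\begin{Corollary}\label{cor-path}
If $L$ can be rotated into \eqref{nf}, then in every Slater instance the distances from $X(\mu)$ and $Z(\mu)$ to the optimal sets are $O(\mu)$ as $\mu\to0$. Otherwise there are a Slater instance and $c>0$ such that both distances are at least $c\sqrt\mu$ for $0<\mu\le1$.
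\end{Corollary}
\begin{proof}
Under strict complementarity the central path is within $O(\mu)$ of its limit \cite[Theorem 3.5]{LSZ}. This gives the first claim.

For the second, Section \ref{sec-proof} shows that $L$ has a trap. Take the instance of Lemma \ref{lem-trap}. From $\la X(\mu)-X^*,Z(\mu)-Z^*\ra=0$ we get $\la X(\mu),Z^*\ra\le n\mu$. Since $X(\mu)$ is psd and bounded for $\mu\le1$, it is within $O(\sqrt\mu)$ of $\sym n[E]$. By \eqref{eq-cert},
\[
u^\top X(\mu)u=\la uu^\top-A',X(\mu)\ra=O(\sqrt\mu).
\]
Likewise $u^\top Z(\mu)u=O(\sqrt\mu)$. By Cauchy--Schwarz the product of these two numbers is at least $\mu$, so each is at least $c\sqrt\mu$. All optimal solutions vanish at $u$, and the claim follows.
\end{proof}

\subsection{How large is the set of failing instances?}

Define
\[
\rho(L):=\min\{\dim W: L[W^\perp]=0\},
\]
and define $\rho(M)$ in the same way. For matrix completion constraints, $\rho(L)$ is known as the generic completion rank \cite{BS}.

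\begin{Lemma}\label{lem-rho}
Let $W\subset E$ be a generic pair of dimensions $j$ and $j+1$, and let $u$ be a unit vector in $E\cap W^\perp$.
\begin{enumerate}[label=(\alph*)]
\item If $j\ge\rho(L)$, then $L[W^\perp]=0$. Otherwise $A(u)\ne0$ for some $A\in L[W^\perp]$.
\item If $j<n-\rho(M)$, then $M[E]=0$. Otherwise $Y(u)\ne0$ for some $Y\in M[E]$.
\end{enumerate}
Consequently $\rho(L)+\rho(M)\le n$. If the inequality is strict, then a generic pair with $j=\rho(L)$ is a trap.
\end{Lemma}
\begin{proof}
The first claim of (a) follows from the definition of $\rho$. If $j<\rho(L)$, then $L[W^\perp]\ne0$ for every $W$. Given $W$, the line spanned by $u$ is generic in $W^\perp$, so a fixed nonzero form in $L[W^\perp]$ does not vanish on it. Part (b) is (a) applied to $M$ and $E^\perp\subset W^\perp$.

If $\rho(L)+\rho(M)>n$, then for $j=\rho(L)-1$ we get $A(u)Y(u)\ne0$, against \eqref{eq-orth}. If $\rho(L)+\rho(M)<n$, then for $j=\rho(L)$ both spaces are zero.
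\end{proof}

\begin{Theorem}\label{thm-size}
The Slater instances with no strictly complementary pair form a semialgebraic set. Its codimension is one if $\rho(L)+\rho(M)<n$. Otherwise it is empty or has codimension at least two.
\end{Theorem}
\begin{proof}
The set is semialgebraic by quantifier elimination. We may regard instances as points of $(\sym n/M)\times(\sym n/L)$, a space of dimension $\nu=n(n+1)/2$. Pairs of psd matrices with $XZ=0$ correspond bijectively to matrices $X-Z\in\sym n$. Let $\Phi$ be the semialgebraic map that sends $X-Z$ to the instance $(X+M,Z+L)$.

Every failing instance is the image of a singular matrix. The matrices of corank at least two form a set of dimension at most $\nu-3$. Those of corank one form a manifold of dimension $\nu-1$, fibered over the pairs $(W,E)=(\range X,\ker Z)$. So the codimension is at least one.

Suppose $\rho(L)+\rho(M)<n$, and consider the pairs with $\dim W=\rho(L)$ and $L[W^\perp]=M[E]=0$. By Lemma \ref{lem-rho}, the matrices over them form a set of dimension $\nu-1$. By Lemma \ref{lem-trap}, $\Phi$ maps this set to failing Slater instances. In such an instance two optimal solutions differ by an element of $M[E]$ or $L[W^\perp]$, so they coincide. Thus $\Phi$ is injective on this set, and the codimension is one.

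Suppose $\rho(L)+\rho(M)=n$. By Lemma \ref{lem-rho}, for a generic pair of any dimension some form in $M[E]$ or $L[W^\perp]$ is positive at $u$. Say $Y\in M[E]$ has $Y(u)>0$. For small $\epsilon>0$, a Schur complement shows that $X+\epsilon Y$ is psd with range $E$, so it is strictly complementary to $Z$. The other case is symmetric. Hence the matrices of corank one that map to failing instances form a set of dimension at most $\nu-2$.
\end{proof}

For the MaxCut SDP with $n\ge3$, let $W$ be spanned by the all ones vector, and obtain $E$ by adding a vector with three distinct entries. Then $L[W^\perp]=M[E]=0$, so the codimension is one. This is the trap that underlies \cite[Theorem 10]{dCST}.

\section{Two variants of the classification}\label{sec-var}

\subsection{Bounded feasible sets and matrix completion}

The nonempty feasible sets of \eqref{p} are bounded iff $M$ contains no nonzero psd matrix.

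\begin{Corollary}\label{cor-bounded}
Suppose $M\neq0$ contains no nonzero psd matrix. Then $L$ is GT iff, after a rotation, $M=0\oplus\K'$, where $\K'$ is the span of a nonsingular indefinite matrix, the space of traceless matrices, \eqref{S}, or \eqref{T}.
\end{Corollary}
\begin{proof}
In \eqref{nfM} we must have $n_3=0$. Up to rotation, the listed spaces are the nonzero cores that contain no nonzero psd matrix.
\end{proof}

\begin{Corollary}
Suppose the constraints prescribe the diagonal of $X$ and some off-diagonal entries. Then $L$ is GT iff the free entries are exactly those in $(V_1\times V_2)\cup(V_2\times V_1)$ for some disjoint, possibly empty, index sets $V_1,V_2$.
\end{Corollary}
\begin{proof}
Such a pattern gives $M=0$ or the core \eqref{S}. Conversely, let $L$ be GT and $M\ne0$. Delete the rows and columns with no free entry, which removes the common kernel of $M$. The remaining space, of order $t\ge2$, is a rotation of one of the $\K'$ in Corollary \ref{cor-bounded}. Its orthogonal complement contains every $e_ie_i^\top$.

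This excludes the traceless matrices, whose complement is a line. It also excludes \eqref{T}, whose complement contains only matrices of even rank. If $\K'$ is a line, then there is a single free pair. In case \eqref{S} the complement is $P\cdot P+Q\cdot Q$ with $\R^t=P\oplus Q$. Its rank one members lie in $P\cdot P$ or $Q\cdot Q$, so each $e_i$ lies in $P$ or $Q$. This defines $V_1$ and $V_2$.
\end{proof}

\subsection{Without Slater's condition}

Call a core \emph{exceptional} if it or its orthogonal complement is \eqref{E} with $D$ indefinite and of order at least three.

\begin{Theorem}\label{thm-noslater}
The following are equivalent.
\begin{enumerate}[label=(\arabic*)]
\item Every instance that has a complementary pair has a strictly complementary pair.
\item $L$ can be rotated into \eqref{nf} with a core that is not exceptional.
\end{enumerate}
\end{Theorem}
\begin{proof}
Assume (1). Then $L$ is GT, so we may assume it is in the form \eqref{nf}. Suppose the core is exceptional, of order $t$. By symmetry and a rotation of block 2, we may assume that $\K$ is spanned by $D(\xi)=2\xi_1\xi_t+\sum_{i=2}^{t-1}\pm\xi_i^2$. Let
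\[
X^0=e_te_t^\top,\qquad Z^0=I-e_2e_2^\top-e_te_t^\top .
\]
Consider the instance in which $I\oplus X^0\oplus0$ and $0\oplus Z^0\oplus I$ are feasible, and hence complementary. The middle block of an optimal $X$ is supported on the indices $\{2,t\}$ and is orthogonal to $D$, so its $(2,2)$ entry is zero. The middle block of a feasible $Z$ is $Z^0+yD$. Its $(t,t)$ entry is zero, which forces $y=0$, so its $(2,2)$ entry is zero too. This contradicts (1).

Assume (2), and let $\bar X,\bar Z$ be complementary. Step 1 of Subsection \ref{sub-form} works for psd matrices, since $\range\bar X_{12}\subseteq\range\bar X_{11}$ and $\range\bar Z_{32}\subseteq\range\bar Z_{33}$. So we treat the outer and inner parts separately, each starting from a complementary pair.

In the outer part, add $\Pi_{\ker\bar Z_{33}}$ to $\bar X_{33}$ and $\Pi_{\ker\bar X_{11}}$ to $\bar Z_{11}$. The new matrices are feasible and complementary. Their ranks are at least $\rank\bar X_{11}+\dim\ker\bar Z_{33}$ and $\rank\bar Z_{33}+\dim\ker\bar X_{11}$, and these numbers add up to $n_1+n_3$.

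In the inner part we drop the block index. If $\K=\lin\{I\}$, then either the instance is Slater, or $\bar X=0$ and we take $Z=\bar Z+I$. An indefinite \eqref{E} of order two is a rotation of \eqref{S}. By symmetry, it remains to treat \eqref{eq-J}.

Let $Z^+=\frac12(\bar Z+J^\top\bar ZJ)$ and $U=\ker Z^+\subseteq\ker\bar Z$. Both $U$ and $U^\perp$ are invariant under $J$. The restrictions $X^c,Z^c$ of $\bar X,\bar Z$ to $U^\perp$ are complementary. They define a Slater instance for $J|_{U^\perp}$, since $X^c+I$ and $Z^+|_{U^\perp}$ are feasible. By Step 3 this instance has a strictly complementary pair $X',Z'$, and $\range X^c\subseteq\range X'$. Extend these matrices by zero, and let
\[
X=\bar X+\tfrac12(X'-X^c)+\tau\Pi_U .
\]
Then $X\in\bar X+\K^\perp$ and $Z'\in\bar Z+\K$. The $U^\perp$ block of $X$ is $\frac12(X'+X^c)$. Its range is $\range X'$, which contains the range of the off-diagonal block. So for large $\tau$ the matrix $X$ is psd, with range $\range X'+U=\ker Z'$.
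\end{proof}

\section{Proof of Theorem \ref{thm-main}}\label{sec-proof}

By Lemma \ref{lem-trap}, it suffices to show that \emph{a space with no trap can be rotated into \eqref{nf}}. The cases $L=0$ and $M=0$ are \eqref{nf} with $n_3=n$ and $n_1=n$. So we assume throughout this section that $L$ has no trap and that $L,M\ne0$. Lemma \ref{lem-rho} then gives
\[
r:=\rho(L)=n-\rho(M)\in\{1,\dots,n-1\}.
\]
By the definition of $\rho$,
\begin{align}
L[W^\perp]\ne0&\quad\text{for every $W$ of dimension }r-1,\label{eq-every}\\
M[E]\ne0&\quad\text{for every $E$ of dimension }r+1.\label{eq-everyM}
\end{align}
We first show that one of these two spaces is typically spanned, over $\CC$, by one or two matrices of rank one. After exchanging $L$ and $M$ if necessary, the common zeros of $L$ then form a variety of degree at most two. From this variety we recover $L$.

\subsection{Lemmas}

The first lemma concerns only quadratic forms.

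\begin{Lemma}\label{lem-forms}
Let $K$ be a space of real quadratic forms with $\dim K\ge2$, and suppose $\dim K|_H\le2$ for every two-dimensional subspace $H$. Then one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item All forms in $K$ have a common real linear factor.
\item $K_\CC$ is spanned by the squares of two linear forms.
\item $\dim K=2$, and $K$ contains an indefinite form of rank at least three.
\end{enumerate}
\end{Lemma}
\begin{proof}
Suppose first that $\dim K\ge3$. Take independent $B_0,B_1\in K$, and a point $x$ where $B_0(x)\ne0$ and the gradient of $B_1/B_0$ is nonzero. Let $K_x=\{B\in K:B(x)=0\}$, and for $B\in K_x$ put $\ell_B(y)=x^\top By$. The form $A=B_0(x)B_1-B_1(x)B_0$ lies in $K_x$ and has $\ell_A\ne0$.

For $B\in K_x$ and any $y$, the restrictions of $B_0,A,B$ to $\lin\{x,y\}$ are dependent. Expanding the determinant of their coefficients gives the polynomial identity
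\[
\ell_A\,B=\ell_B\,A\qquad(B\in K_x).
\]
So $B\mapsto\ell_B$ is injective. As $\dim K_x\ge2$, there is $A'\in K_x$ with $\ell_{A'}$ independent of $\ell_A$. Then $\ell_A$ divides $A$, say $A=\ell_A\phi$, and hence $B=\ell_B\phi$ for all $B\in K_x$.

To get (a), it remains to show that $\phi$ divides $B_0$. Let $y\in\phi^\perp$ satisfy $(\ell_A(y),\ell_{A'}(y))\ne0$. Such $y$ are dense in $\phi^\perp$. On a generic plane through $y$, the form $\phi$ is nonzero and $\ell_A,\ell_{A'}$ are independent. On that plane $A$ and $A'$ are independent, so $B_0$ is a combination of them. Thus $B_0(y)=0$, as required.

Now suppose $\dim K=2$ and (c) fails. On the unit circle of $K$, the psd forms and their negatives are disjoint closed sets, so they do not cover it. Hence the indefinite forms are a nonempty open subset of $K$. They have rank two, so all forms in $K$ have rank at most two.

Choose coordinates and a basis $A,B$ of $K$ with $A=x_1x_2$. Partition the matrices so that the first block has order two. For all small $t$, the Schur complement of the first block of $A+tB$ is zero. This gives
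\[
B_{22}=0,\qquad B_{12}^\top\operatorname{adj}(A_{11}+tB_{11})B_{12}=0 .
\]
If $B_{12}\ne0$, then letting $t\to0$ shows that its column space is a coordinate axis, say the first. The coefficient of $t$ then shows that $x_2^2$ does not occur in $B$. So $x_1$ divides $B$, and (a) holds. If $B_{12}=0$, we may take $B=\alpha x_1^2+\beta x_2^2$. Then (a) holds if $\alpha\beta=0$. Otherwise (b) holds, with the squares $(\sqrt\alpha\,x_1\pm\sqrt\beta\,x_2)^2$.
\end{proof}

Call a space $K\subseteq\sym n$ \emph{simple} if $K_\CC$ is spanned by one or two matrices of rank one.

\begin{Lemma}\label{lem-simple}
For a generic pair $W\subset E$ of dimensions $r-1$ and $r+1$, at least one of $K:=L[W^\perp]$ and $K':=M[E]$ is simple.
\end{Lemma}
\begin{proof}
By genericity, $M[W]=0$ and $L[E^\perp]=0$. Given $W$, the plane $H=E\cap W^\perp$ is uniformly distributed in $W^\perp$. Given $E$, it is uniformly distributed in $E$. By Fubini's theorem we may therefore treat $H$ as a generic plane both for $K$ and for $K'$.

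By \eqref{eq-every} and \eqref{eq-everyM}, the spaces $K|_H$ and $K'|_H$ are nonzero. By \eqref{eq-orth}, they are orthogonal in a space of dimension three. So each has dimension at most two. A generic plane maximizes these dimensions, hence Lemma \ref{lem-forms} applies to whichever of $K,K'$ has dimension at least two. By symmetry there are two cases.

\emph{Case 1: $\dim K\ge2$.} If $K$ satisfies (b), then it is simple.

Suppose $K$ satisfies (a), with common factor $\phi$. Then $K|_H$ consists of all quadratic forms on $H$ that are divisible by $\phi|_H$. Its orthogonal complement $K'|_H$ is spanned by a form of rank one. On a generic plane, two independent forms stay independent, and a form of rank at least two is nonsingular. So $K'$ is spanned by a form of rank one, and it is simple.

Suppose $K$ satisfies (c). We construct a trap. Let $A,B$ be a basis of $K$, with $A$ indefinite of rank at least three. There is a unit vector $x\in W^\perp$ with
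\[
A(x)=0,\qquad Ax\ne0,\qquad B(x)\ne0 .
\]
Indeed, in suitable coordinates on $W^\perp$ we have $A=\xi_1\xi_2+\tilde A(\eta)$ with $\tilde A\neq0$. The points $(1,-\tilde A(\eta),\eta)$ satisfy the first two conditions. If $B$ vanished at all of them, then the quadratic polynomial $\xi_2+\tilde A(\eta)$ would divide $B(1,\xi_2,\eta)$, and $B$ would be a multiple of $A$.

A form of rank at least three does not vanish on a hyperplane. So there is $v$ with $v^\top Ax=0$ and $A(v)\ne0$. Put
\[
W_1=W+\lin\{x\},\qquad E_1=W_1+\lin\{v\}.
\]
Since $A$ vanishes on $W_1$, we have $v\notin W_1$. Let $u$ be a unit vector in $E_1\cap W_1^\perp$.

The vectors $Ax$ and $Bx$ are independent, so $L[W_1^\perp]=0$. On $E_1$ the form $A$ is a nonzero multiple of $uu^\top$, so all $Y\in M[E_1]$ vanish at $u$. If such a $Y$ is psd, then $Y\in M[W_1]$. Now \eqref{eq-orth} gives $B(x)Y(x)=0$, so $Y\in M[W]=0$. Thus $(W_1,E_1)$ is a trap, a contradiction.

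\emph{Case 2: $K=\lin\{A\}$ and $K'=\lin\{Y\}$.} We are done if $A$ or $Y$ has rank one. Otherwise $A|_H$ and $Y|_H$ are nonsingular. They are orthogonal, so they are not both definite. By symmetry assume that $A|_H$ is indefinite, and take a unit vector $u\in H$ with $A(u)=0$.

Let $E_1=W+\lin\{u\}$. Then $M[E_1]\subseteq\lin\{Y\}$, and $Y\notin M[E_1]$ because $Y|_H$ has rank two. So $M[E_1]=0$, and $(W,E_1)$ is a trap, a contradiction.
\end{proof}

One of the two outcomes in Lemma \ref{lem-simple} has positive measure. Exchanging $L$ and $M$, and with them $r$ and $n-r$, if necessary, we assume from now on that
\begin{equation}\label{eq-pos}
M[E]\text{ is simple for a set of $(r+1)$-dimensional $E$ of positive measure.}
\end{equation}

We need two textbook facts about complex projective varieties \cite[Lectures 11 and 18]{Harris}.
\begin{enumerate}[label=(F\arabic*)]
\item\label{f1} Let a variety have codimension $c$. The projective subspaces of dimension $r$ in a nonempty Zariski open set miss it if $r<c$, and meet it in infinitely many points if $r>c$. If $r=c$, the number of intersection points is the sum of the degrees of the components of codimension $c$.
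\item\label{f2} An irreducible variety of degree $\delta$ has codimension at most $\delta-1$ in its linear span. So it is linear if $\delta=1$, and a quadric hypersurface in its span if $\delta=2$.
\end{enumerate}

\begin{Lemma}\label{lem-variety}
One of the following holds.
\begin{enumerate}[label=(\alph*)]
\item There is a subspace $F\subseteq\R^n$ of codimension $r-1$ with $\dim L|_F\le1$.
\item There is a subspace $P\subseteq\CC^n$ of dimension $r$ such that all forms in $L$ vanish on $P^\perp$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Let $\V$ be the projective variety of common complex zeros of the forms in $L$. A vector $x\in E_\CC$ is such a zero iff $xx^\top\in M[E]_\CC$. If $M[E]$ is simple, then up to scaling $M[E]_\CC$ contains exactly one or two matrices of rank one. So for the $E$ in \eqref{eq-pos}, the $r$-dimensional projective space of $E_\CC$ meets $\V$ in one or two points.

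A set of real subspaces of positive measure is Zariski dense in the complex Grassmannian. By \ref{f1}, $\V$ has codimension $r$, and the degrees of its components of codimension $r$ add up to at most two. If one of them has degree one, we get (b).

Otherwise there is just one such component, and it has degree two. Being unique, it is invariant under conjugation. By \ref{f2}, its span is $F_\CC$ for a real $F$ of codimension $r-1$, and it is defined there by an irreducible quadratic form. Every form in $L$ restricts to a multiple of this form, which gives (a).
\end{proof}

\subsection{Completing the proof}

We distinguish three cases according to Lemma \ref{lem-variety}.

\medskip\noindent\emph{Case 1: $\dim L|_F\le1$.} If $W$ is any complement of $F$, then \eqref{eq-every} gives a nonzero $A\in L$ with $AW=0$, and $A|_F\ne0$. So $L|_F$ is a line. Property \eqref{eq-every} is invariant under rotations. We may therefore choose block coordinates $(x_1,x_2,x_3)$ in which $F=\{x_1=0\}$ and $L|_F$ is spanned by $x_2^\top Dx_2$, with $D$ as in \eqref{E}.

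For $G\in\R^{n_2\times n_1}$ take the complement $W=\{(x_1,-Gx_1,0)\}$. The corresponding $A$ satisfies $A(x)=A(0,x_2+Gx_1,x_3)$. Hence
\[
(x_2+Gx_1)^\top D(x_2+Gx_1)\in L\qquad\text{for all }G .
\]
Replace $G$ by $tG$ and separate the powers of $t$. We find that $L$ contains $x_2^\top Dx_2$, all bilinear forms in $x_1$ and $x_2$, and all quadratic forms in $x_1$. Modulo these, any form in $L$ is bilinear in $x_1$ and $x_3$. This is \eqref{nf} with the core \eqref{E}.

\medskip
In the other two cases we find a subspace $Q$ such that
\begin{equation}\label{eq-PQ}
P\cdot Q\subseteq L_\CC,\qquad\text{and all forms in $L$ vanish on $P^\perp$ and on }Q^\perp .
\end{equation}

\noindent\emph{Case 2: $P=\bar P$.} We regard $P$ as a subspace of $\R^n$ and work over $\R$. If $\phi^2\in L$ for all $\phi\in P$, take $Q=P$.

Otherwise, for $\phi\in P$ let $M\phi=\{Y\phi:Y\in M\}$. Since $\la\phi\psi,Y\ra=\psi^\top Y\phi$,
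\begin{equation}\label{eq-colon}
\phi\psi\in L\iff\psi\perp M\phi .
\end{equation}
Let $d$ be the largest dimension of $M\phi$ for $\phi\in P$. Fix a generic $\phi\in P$, so that $\dim M\phi=d$ and $\phi^2\notin L$. By \eqref{eq-colon}, $M\phi\not\subseteq\phi^\perp$. We claim that
\begin{equation}\label{eq-claim}
vv^\top\in M\qquad\text{for all }v\in M\phi .
\end{equation}
By continuity it suffices to treat $v\in M\phi\setminus\phi^\perp$.

Let $W$ be a generic $(r-1)$-dimensional subspace of $\phi^\perp$. Then $E=W+\lin\{v\}$ is generic among the $r$-dimensional subspaces that contain $v$. As $P^\perp\subseteq\phi^\perp$ has dimension $n-r$, we have
\[
W\oplus P^\perp=\phi^\perp,\qquad E\oplus P^\perp=\R^n .
\]
Every form in $L[W^\perp]$ vanishes on $W+P^\perp$, so it is divisible by $\phi$. With \eqref{eq-colon}, this gives
\begin{equation}\label{eq-LW}
L[W^\perp]=\{\phi\psi:\psi\perp W+M\phi\}.
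\end{equation}
We draw two conclusions from \eqref{eq-LW}.

First, $W+M\phi=E+M\phi$ has dimension $\min\{n,r+d-1\}$, and by \eqref{eq-every} it is a proper subspace. So $d\le n-r$. Let $\phi_1,\dots,\phi_r$ be a basis of $P$, chosen before $W$. In $\R^n/\lin\{v\}$, the image of $E$ is generic of dimension $r-1$, and the image of $M\phi_i$ has dimension at most $n-r$. These images meet only in zero, so
\begin{equation}\label{eq-meet}
E\cap M\phi_i\subseteq\lin\{v\}\qquad(i=1,\dots,r).
\end{equation}

Second, all forms in \eqref{eq-LW} vanish at $v$. None of them is psd and nonzero, since such a form would be a multiple of $\phi^2\notin L$. As $(W,E)$ is not a trap, there is a nonzero $Y\in M[E]$.

By \eqref{eq-meet}, $YP\subseteq\lin\{v\}$. Also $YE^\perp=0$ and $P+E^\perp=\R^n$. Hence $\range Y=\lin\{v\}$, and \eqref{eq-claim} follows.

Now set $Q=(M\phi)^\perp$. By \eqref{eq-claim}, all forms in $L$ vanish on $Q^\perp$. Let $\phi'\in P\setminus Q$. Then $M\phi'$ contains $(v^\top\phi')v$ for all $v\in Q^\perp$, so it contains $Q^\perp$. By the choice of $d$ it equals $Q^\perp$, and \eqref{eq-colon} gives $\phi'\psi\in L$ for all $\psi\in Q$. Since $\phi\notin Q$, the set $P\setminus Q$ spans $P$. This proves \eqref{eq-PQ}. Note also that $P\not\subseteq Q$ and $\dim Q=n-d\ge r$, so neither of $P,Q$ contains the other.

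\medskip\noindent\emph{Case 3: $P\ne\bar P$.} Take $Q=\bar P$. The forms in $L$ are real, so they vanish on $Q^\perp$.

Let $\phi\in P\setminus\bar P$ and $F=\{x\in\R^n:\phi^\top x=0\}$. A complex linear form vanishes on $F$ iff it is a combination of $\phi$ and $\bar\phi$. As $\bar\phi\notin P$, the only such forms in $P$ are the multiples of $\phi$. So the linear conditions that the vectors of $F$ impose on $P$ have rank $r-1$. Choose $r-1$ vectors of $F$ that impose independent conditions, and let $W$ be their span. Then $W_\CC+P^\perp=\phi^\perp$.

By \eqref{eq-every} there is a nonzero $A\in L[W^\perp]$. It vanishes on $\phi^\perp$, so it is divisible by $\phi$. Being real, it is also divisible by $\bar\phi$. Therefore $\phi\bar\phi\in L$. By continuity this holds for all $\phi\in P$, and polarization gives $P\cdot\bar P\subseteq L_\CC$. This proves \eqref{eq-PQ}.

\medskip\noindent\emph{From \eqref{eq-PQ} to the normal form.} In Cases 2 and 3 the spaces $P\cap Q$ and $P+Q$ are real. Let the entries of $x_1$ be a real basis of $P\cap Q$. Extend it by $z_1,\dots,z_p$ to a basis of $P$, and by $z_1',\dots,z_q'$ to a basis of $Q$. Take these forms real in Case 2, and take $z_i'=\bar z_i$ in Case 3. Complete $x_1,z,z'$ to a basis of all linear forms by real forms $x_3$.

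A quadratic form vanishes on $P^\perp$ and on $Q^\perp$ iff each of its monomials contains an entry of $x_1$ or equals some $z_iz_j'$. All these monomials lie in $P\cdot Q$, except the products of an entry of $x_1$ and an entry of $x_3$. So \eqref{eq-PQ} says that $L$ has the shape \eqref{nf}, where $\K$ consists of the real forms in the span of the $z_iz_j'$.

In Case 2 we set $x_2=(z,z')$. Then $n_2=0$ if $Q=P$, and $\K$ is \eqref{S} otherwise. In Case 3 we set $x_2=(\operatorname{Re}z,\operatorname{Im}z)$. Then $\K$ is the space of Hermitian forms in $z$, which is the orthogonal complement of \eqref{T}. In all cases $\K$ is a core. \qed

\section{Conclusion}

The normal form of \cite{Pataki26} describes the data for which strict complementarity fails. Theorem \ref{thm-main} shows how little this failure asks of the constraint matrices: any space outside the list occurs in a failing Slater instance. For such a model, a proof of strict complementarity has to use information about $b$ or $C$.

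We worked with one real psd cone and let $C$ range over all of $\sym n$. Linear programming is therefore not a special case, since diagonal $A_i$ with a nondiagonal $C$ already include MaxCut. The classification for products of psd cones, which would contain both Theorem \ref{thm-noslater} and the theorem of Goldman and Tucker, is left open.

\begin{thebibliography}{99}
\bibitem{AHO} F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton. Complementarity and nondegeneracy in semidefinite programming. \emph{Math. Program.}, 77, 1997.
\bibitem{BS} G. Blekherman and R. Sinn. Maximum likelihood threshold and generic completion rank of graphs. \emph{Discrete Comput. Geom.}, 61, 2019.
\bibitem{dCSTv} M. K. de Carli Silva and L. Tun\c{c}el. Vertices of spectrahedra arising from the elliptope, the theta body, and their relatives. arXiv:1309.7415, 2013.
\bibitem{dCST} M. K. de Carli Silva and L. Tun\c{c}el. Strict complementarity in MaxCut SDP. arXiv:1806.01173, 2018.
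\bibitem{DJS} M. D\"ur, B. Jargalsaikhan, and G. Still. Genericity results in linear conic programming---a tour d'horizon. \emph{Math. Oper. Res.}, 42, 2017.
\bibitem{GS} D. Goldfarb and K. Scheinberg. Interior point trajectories in semidefinite programming. \emph{SIAM J. Optim.}, 8, 1998.
\bibitem{GT} A. J. Goldman and A. W. Tucker. Theory of linear programming. In \emph{Linear Inequalities and Related Systems}. Princeton University Press, 1956.
\bibitem{Harris} J. Harris. \emph{Algebraic Geometry: A First Course}. Springer, 1992.
\bibitem{JS} Y. Jiang and B. Sturmfels. Bad projections of the PSD cone. arXiv:2006.09956, 2020.
\bibitem{LP} M. Laurent and S. Poljak. On the facial structure of the set of correlation matrices. \emph{SIAM J. Matrix Anal. Appl.}, 17, 1996.
\bibitem{LSZ} Z.-Q. Luo, J. F. Sturm, and S. Zhang. Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming. \emph{SIAM J. Optim.}, 8, 1998.
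\bibitem{Bad} G. Pataki. Bad semidefinite programs: they all look the same. \emph{SIAM J. Optim.}, 27, 2017.
\bibitem{Pataki26} G. Pataki. Strict complementarity in semidefinite programming, singularity degree, and the (dis)connection of forward and backward errors. arXiv:2607.12942, 2026.
\bibitem{PT} G. Pataki and L. Tun\c{c}el. On the generic properties of convex optimization problems in conic form. \emph{Math. Program.}, 89, 2001.
\bibitem{STO} S. P. Schurr, A. L. Tits, and D. P. O'Leary. Universal duality in conic convex optimization. \emph{Math. Program.}, 109, 2007.
\bibitem{Sturm} J. F. Sturm. Error bounds for linear matrix inequalities. \emph{SIAM J. Optim.}, 10, 2000.
\bibitem{WW} H. Wei and H. Wolkowicz. Generating and measuring instances of hard semidefinite programs. \emph{Math. Program.}, 125, 2010.
\end{thebibliography}
\end{document}
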